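# A Nearly Tight Smoothed Analysis of the Perceptron Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Blum and Dunagan showed that, after a Gaussian perturbation of variance $\sigma^2$, the perceptron algorithm solves a linear program with $m$ constraints in $d$ dimensions in $\tilde O(d^3m^2/(\sigma^2\delta^2))$ iterations with probability $1-\delta$. For the same algorithm and model, we prove a bound of $\tilde O(d^{3/2}/(\sigma^2\delta^2))$, in which $m$ enters only through logarithms. Like theirs, the bound holds however the violated constraints are chosen. We show that in a bound of this kind the exponent $3/2$ is optimal, already for $m=2d$, and that a logarithm of $m$ is necessary.

## 1 Introduction

Smoothed analysis, introduced by Spielman and Teng [1], measures an algorithm on an adversarial input to which a little random noise has been added. Blum and Dunagan [2] applied it to the perceptron algorithm. Given a perturbed linear program and a target value $c_0$, the task is to find a feasible point with $c^Tx\ge c_0$. They proved that, with probability $1-\delta$, either the algorithm succeeds within

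$$O\left(\frac{d^3m^2\log^2(m/\delta)}{\sigma^2\delta^2}\right)$$

iterations, or the target is unattainable, or the program is unbounded.

We remove the factor $m^2$ and halve the exponent of $d$. Throughout, logarithms are natural, implied constants are absolute, and

$$\ell=\log(e+m/d),\qquad \kappa=1+\sigma^2\log(m/\delta).$$

**Theorem 1.1. (Upper Bound)** *Let $\tilde L$ be a Gaussian perturbation, of variance $\sigma^2\le 1/(2d)$, of a linear program $L$. Fix $c_0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, one of the following holds.*

*(i) Every run of the perceptron algorithm finds a feasible point of $\tilde L$ with $c^Tx\ge c_0$, and its number of iterations is*
$$O\left(\frac{\kappa^2\,d^{3/2}\,\ell}{\sigma^2\delta^2}\right).$$

*(ii) There is no such point, or $\tilde L$ is unbounded.*

The factor $\kappa$ accounts for the length of the longest perturbed row. It is at most $2$ unless $m/\delta>e^{1/\sigma^2}\ge e^{2d}$.

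The running time is governed by the margin, or "wiggle room", of the best solution. Suppose the probability of being feasible with margin below $\epsilon$ is at most $\Delta\epsilon/\sigma$. For rows of bounded length, this gives $O(\Delta^2/(\sigma^2\delta^2))$ iterations. The table lists the estimates known to us, whose models differ slightly in which entries are perturbed.

| Source | $\Delta$ | $\Delta^2$ |
|---|---|---|
| Blum and Dunagan [2], up to logarithms | $md^{3/2}$ | $m^2d^3$ |
| Closing remark of [2]; Dunagan, Spielman and Teng [3, Lemma 2.2.1] | $md^{5/4}$ | $m^2d^{5/2}$ |
| Translation argument of [4, Section 2.4] | $\sqrt{md}$ | $md$ |
| Theorem 6.1 below | $d^{3/4}\sqrt\ell$ | $d^{3/2}\ell$ |

The closest work is the recent study of Frank–Wolfe dynamics [4], which treats the average of the perturbations as a common translation of all rows. Combining that argument with Ball's theorem [5] would give $\Delta^2=m\sqrt d$, which is still linear in $m$. Our $\Delta^2$ is $O(m\sqrt d)$ for all $m\ge d$, and for $m<d$ the perturbed program is almost surely unbounded.

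Amelunxen and Bürgisser [6] treat perturbations on the sphere, also with polynomial dependence on $m$. For the simplex method, polylogarithmic dependence on $m$ goes back to Vershynin [7]; see Bach and Huiberts [8] for recent bounds.

Our second theorem shows that little room is left.

**Theorem 1.2. (Lower Bound)** *Let $m\ge2d$ and $\delta\le10^{-5}$, and let $\sigma$ be sufficiently small in terms of $d,m,\delta$. In each case below there are $L$ and $c_0$ such that, with probability at least $\delta$, the feasible region of $\tilde L$ is bounded, it contains a point with $c^Tx\ge c_0$, and some run of the perceptron algorithm takes at least $T$ iterations.*

*(a) For any $\eta>0$ and all $d\ge d_0(\eta)$, one can take $T=d^{3/2-\eta}/(\sigma^2\delta^2)$.*

*(b) For all $d\equiv3\pmod4$, one can take $T=\Omega(d\ell/(\sigma^2\delta^2))$.*

The lower bound uses an unfavorable choice of violated constraints, so a particular selection rule might do better. Also, as in [2], theorem 1.1 is a high probability statement for a target fixed in advance, and does not bound the expected running time.

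The factor $m$ in [2, 3] comes from a union bound over the constraints. Our idea is to show first that one deterministic *reference vector* satisfies the perturbed constraints with room to spare, apart from a vector $h$ of shortfalls whose length does not grow with $m$. We then translate each row in proportion to its shortfall, which costs $|h|$ where a common translation costs $\sqrt m$. This produces a solution whose slack is large wherever the reference vector falls short. A combination of the two has a good margin on every constraint.

We fix the model (section 2), recall the algorithm (section 3), pass to conic form (section 4), and state the Gaussian estimates we need (section 5). We then prove the upper bound (section 6) and the lower bound (section 7), and close with a discussion (section 8). Technical proofs are in the appendices.

## 2 The Perturbation Model

We use the model of [2]. The program $L$ is

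$$\max\ c^Tx\quad\text{subject to}\quad a_i^Tx\le b_i\quad(1\le i\le m),$$

where $x\in\mathbb R^d$, $c\ne0$, $|a_i|\le1$ and $b_i\in\{\pm1\}$. In $\tilde L$, each $a_i$ is replaced by $\tilde a_i$, the sum of $a_i$ and an independent $N(0,\sigma^2I_d)$ vector. The data $b$, $c$ and $c_0$ are not perturbed.

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $x_\pm=\max(\pm x,0)$.

## 3 The Perceptron Algorithm

Given nonzero rows $v_0,\dots,v_m$, the algorithm seeks $w$ with $v_i^Tw>0$ for all $i$. Let $\hat v_i=v_i/|v_i|$.

1. Start from $w=0$.
2. While some row has $v_i^Tw\le0$, choose any such row and add $\hat v_i$ to $w$.

A *run* is any sequence of such choices. The wiggle room is $\nu=\max_{|w|=1}\min_i\hat v_i^Tw$.

**Theorem 3.1. (Block–Novikoff; see [2])** *After $T$ iterations, $|w|^2\le T$. If $\nu>0$, every run stops within $1/\nu^2$ iterations.*

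*Proof.* Each iteration adds at most $1$ to $|w|^2$. It adds at least $\nu$ to $w^Tw^*$, where $w^*$ is a unit vector attaining $\nu$. Hence $T\nu\le\sqrt T$. ∎

## 4 Transforming the Problem

Following [2], we run the algorithm on $w=(y,y_0)\in\mathbb R^d\times\mathbb R$ with the rows

$$v_0=(c,-c_0),\qquad v_i=(-\tilde a_i,b_i).$$

Suppose it returns $(y,y_0)$. If $y_0>0$, then $y/y_0$ is the point we want. If $y_0=0$, a large multiple of $y$ is. If $y_0<0$ and some feasible $x$ has $c^Tx\ge c_0$, then $r=y-y_0x$ satisfies $c^Tr>0$ and $\tilde a_i^Tr<0$ for all $i$, so $\tilde L$ is unbounded.

Conversely, if the target is attainable, then almost surely the strict system $v_i^Tw>0$ has a solution with $y_0=1$. Indeed, almost surely any $d$ or fewer of $c,\tilde a_1,\dots,\tilde a_m$ are linearly independent. Almost surely no $d+1$ of the bounding hyperplanes meet, because a perturbed hyperplane misses any given point. So at a feasible point the tight constraints are independent, and a small move makes them all strict.

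Since the noise acts only on $y$, it is convenient to measure slack against $|y|$.

**Lemma 4.1. (From Slack to Wiggle Room)** *Let $R=\max_i|\tilde a_i|$ and $0<\epsilon\le1$. If some $w$ has $v_0^Tw\ge0$ and $v_i^Tw>\epsilon|y|$ for all $i\ge1$, then $\nu\ge\epsilon/(3(2+R)^2)$.*

*Proof.* For $i\ge1$ we have $b_iy_0=v_i^Tw+\tilde a_i^Ty$, so

$$|w|\le|y|+|y_0|\le(1+R)|y|+v_i^Tw\le(2+R)\,v_i^Tw/\epsilon .$$

Scale $w$ to unit length. As $|v_i|\le2+R$, we get $\hat v_i^Tw\ge\nu_1:=\epsilon/(2+R)^2$. The vector $w+\nu_1\hat v_0/2$ has length at most $3/2$, and inner product at least $\nu_1/2$ with each of $\hat v_0,\dots,\hat v_m$. ∎

## 5 Geometric Arguments

The first estimate is Ball's bound [5] on the Gaussian measure of a thin shell, with an extra factor $\sqrt q$. That factor lets us handle programs that are rarely feasible. The proof, in appendix A, follows the method of Nazarov [9].

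**Lemma 5.1. (Thin Shells)** *Let $C\subseteq\mathbb R^n$ be closed and convex, let $z$ be a standard Gaussian vector, and let $q=\Pr[z\notin C]$. For $t>0$,*
$$\Pr[0<\operatorname{dist}(z,C)\le t]\le4n^{1/4}\,t\sqrt q .$$

To a constraint with mean slack $x$ and unit noise we assign the penalty

$$\Lambda(x)=\mathbf E(x+\xi)_-^2+\Pr[x+\xi<0],\qquad \xi\sim N(0,1).$$

Its properties are checked in appendix B.

**Fact 5.1. (The Penalty)**

*(a) $\Lambda$ is convex and decreasing, and $\Lambda(x-r)\le2\Lambda(x)+3r^2$.*

*(b) For $0\le\beta\le1$, we have $\mathbf E(x+\beta\xi)_-^2+\beta^2\Pr[x+\beta\xi<0]\le\Lambda(x)$.*

*(c) For $\tau=\ell^{-1/2}$ and all $x$, we have $\Phi(x)\Lambda(x-\tau)=O(\Phi(-x)+e^{-\ell})$.*

The last estimate, proved in appendix C, says that a monotone event usually survives a small push proportional to the shortfalls.

**Lemma 5.2. (Small Pushes)** *Let $\xi$ be a standard Gaussian vector in $\mathbb R^m$. Fix $\alpha\in\mathbb R^m$, $\beta\in[0,1]$ and $\theta\in\{\pm1\}$. Put $h_i(\xi)=(\alpha_i+\beta\xi_i)_-$ and $\Psi=\sum_i\Lambda(\alpha_i)$. Let $E$ be a Borel set with $E+\theta\,\mathbb R^m_{\ge0}\subseteq E$. For $0\le t\le1/2$,*
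$$\Pr[\xi\in E,\ \xi-\theta t\,h(\xi)\notin E]\le2t\sqrt{\Psi\Pr[\xi\in E]} .$$

## 6 Proof of the Main Theorem

We prove a margin bound that allows arbitrary means and an arbitrary cone of unperturbed constraints.

**Theorem 6.1. (Margin for All Constraints)** *Let $K\subseteq\mathbb R^{d+1}$ be a closed convex cone. For $1\le i\le m$ let $v_i=\bar v_i+\sigma(g_i,0)$, where the $\bar v_i$ are fixed and the $g_i$ are independent standard Gaussian vectors in $\mathbb R^d$. Let $F_\epsilon$ be the event that some $w=(y,y_0)\in K$ has $v_i^Tw>\epsilon|y|$ for all $i$. Then for every $\epsilon>0$,*
$$\Pr[F_0\setminus F_\epsilon]=O\left(\frac{d^{3/4}\sqrt\ell\;\epsilon}{\sigma}\right).$$

By scaling we take $\sigma=1$ until this theorem is proved. Write $F=F_0$, $p=\Pr[F]$ and $\tau=\ell^{-1/2}$. We may assume $p>0$. A solution with $y=0$ does not feel the noise, so if there is one then $F_\epsilon$ always holds. We may therefore assume that every solution has $y\ne0$.

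The first lemma supplies the reference vector. Its counting step is the leave-one-out argument behind the sampling lemmas of Clarkson [10] and Gärtner and Welzl [11].

**Lemma 6.1. (A Reference Vector)** *There is a deterministic $u=(u_y,u_0)\in K$ with $|u_y|\le1$ and*
$$\sum_{i=1}^m\Lambda(\bar v_i^Tu-\tau)=O(d/p).$$

*Proof.* Let $w^*=(y^*,y_0^*)$ be the shortest vector in $\{w\in K: v_j^Tw\ge1\ \forall j\}$. It exists exactly when $F$ holds. Define $w^{(i)}=(y^{(i)},y_0^{(i)})$ in the same way with row $i$ left out. Let $B$ be the set of $i$ for which $w^{(i)}$ exists and $v_i^Tw^{(i)}<1$. On $F$, we have $w^{(i)}=w^*$ for every $i\notin B$.

We claim that always $|B|\le d+2$. Let $\rho=|w^*|$, with $\rho=\infty$ if $F$ fails. The convex sets $\{w\in K:|w|<\rho,\ v_j^Tw\ge1\}$ have no common point. By Helly's theorem, some subfamily of at most $d+2$ of them has none. If $i$ lies outside this subfamily and $w^{(i)}$ exists, then $|w^{(i)}|\ge\rho$. Thus $F$ holds, and $w^{(i)}=w^*$ because shortest vectors are unique. Hence $i\notin B$, proving the claim.

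On $F$ put $w=(y,y_0)=w^*/|y^*|$. Fix $i$ and condition on the other rows. The event $F\cap\{i\notin B\}$ is possible only if $w^{(i)}$ exists and $y^{(i)}\ne0$. In that case $v_i^Tw^{(i)}/|y^{(i)}|$ is normal with variance $1$ and mean $x=\bar v_i^Tw^{(i)}/|y^{(i)}|$. If it is negative, then $i\in B$. So $i\in B$ has conditional probability at least $\Phi(-x)$. The event $F\cap\{i\notin B\}$ has conditional probability at most $\Phi(x)$, and on it $\bar v_i^Tw=x$. Applying fact 5.1(c) and summing over $i$ gives

$$\sum_i\mathbf E\big[1_F1_{i\notin B}\,\Lambda(\bar v_i^Tw-\tau)\big]=O(\mathbf E|B|+me^{-\ell})=O(d).\tag{6.1}$$

Choose an event $F'\subseteq F$ of probability at least $p/2$ on which $w$ is bounded. Let $\mathbf E'$ denote expectation conditioned on $F'$, and set $u=\mathbf E'w$. Then $u\in K$ and $|u_y|\le1$. Put

$$X_i=1_{i\notin B}\,\bar v_i^Tw,\qquad r_i=\mathbf E'\big[1_{i\in B}\,|g_i^Ty|\big].$$

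Since $v_i^Tw>0$, we have $\bar v_i^Tw\ge-|g_i^Ty|$, and so $\bar v_i^Tu\ge\mathbf E'X_i-r_i$. By fact 5.1(a) and Jensen's inequality,

$$\sum_i\Lambda(\bar v_i^Tu-\tau)\le2\sum_i\mathbf E'\Lambda(X_i-\tau)+3\sum_ir_i^2 .$$

In the first sum on the right, the indices in $B$ contribute at most $(d+2)\Lambda(-1)$. The others contribute $O(d/p)$ by (6.1).

For the second sum, let $q_i=\mathbf E'1_{i\in B}$, let $D=\operatorname{diag}(\sqrt{q_i})$, and let $G$ have rows $g_i^T$. Cauchy–Schwarz gives $r_i^2\le q_i\,\mathbf E'(g_i^Ty)^2$. Since $|y|=1$,

$$\sum_ir_i^2\le\mathbf E'\|DG\|^2\le\frac2p\,\mathbf E\|DG\|^2,$$

where $\|\cdot\|$ is the operator norm. The matrix $D$ is deterministic, with $\|D\|\le1$ and $\|D\|_F^2\le d+2$. The Chevet–Gordon inequality [12, Proposition 10.1] states that $\mathbf E\|DG\|\le\|D\|_F+\sqrt d\,\|D\|$. Also $\|DG\|$ is a $1$-Lipschitz function of $G$, so its variance is at most $1$. Hence $\mathbf E\|DG\|^2=O(d)$. ∎

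The second lemma gives slack in any fixed proportions $h$, at a price of $|h|$. It is a weighted form of the translation argument in [4].

**Lemma 6.2. (Slack in Fixed Proportions)** *Let $P$ be the orthogonal projection onto a subspace $W\subseteq\mathbb R^d$. Let each row $v_i$ be a fixed vector plus $(g_i,0)$, where the $g_i$ are independent standard Gaussian vectors in $W$. Fix a convex cone $K'$, a vector $h\in\mathbb R^m_{\ge0}$ and $t>0$. Let $E_s$ be the event that some $w\in K'$ has $v_i^Tw>s\,h_i|Py|$ for all $i$. Then*
$$\Pr[E_0\setminus E_t]\le4d^{1/4}\,t\,|h|\sqrt{\Pr[E_0]} .$$

*Proof.* We may assume $h\ne0$ and $W\ne\{0\}$. Put $\hat h=h/|h|$, $z=\sum_i\hat h_ig_i$ and $v_i'=v_i-\hat h_i(z,0)$. Then $z$ is a standard Gaussian vector in $W$, independent of all the $v_i'$. Condition on the $v_i'$, and define

$$K''=\{w\in K': v_i'^Tw>0\text{ whenever }h_i=0\},\qquad f(z,w)=z^TPy+\min_{i:\,h_i>0}\frac{v_i'^Tw}{\hat h_i}.$$

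The set $K''$ is convex, and $f$ is affine in $z$ and concave in $w$. The event $E_s$ says that $f(z,w)>s|h||Py|$ for some $w\in K''$. In particular, $E_0$ fails exactly when $z$ lies in the closed convex set

$$C=\{z'\in W: f(z',w)\le0\ \ \forall w\in K''\}.$$

Suppose $\operatorname{dist}(z,C)>t|h|$. The closed ball of radius $t|h|$ about $z$ is then covered by finitely many open sets $\{f(\cdot,w_j)>0\}$ with $w_j\in K''$. Apply the minimax theorem to this ball and the convex hull of the $w_j$. It gives a single $w\in K''$ with $f(\cdot,w)>0$ on the whole ball. This means $f(z,w)>t|h||Py|$, so $E_t$ holds.

Thus $E_0\setminus E_t$ forces $0<\operatorname{dist}(z,C)\le t|h|$. Apply lemma 5.1, and average over the $v_i'$ using the concavity of the square root. ∎

The shortfalls of $u$ are random, so lemma 6.2 does not apply to them directly. However, they depend on only one coordinate of each $g_i$, and lemma 5.2 takes care of that coordinate.

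*Proof.* (of Theorem 6.1) Put $t=2\epsilon/\tau$. We may assume $t\le1/2$, since otherwise the bound is trivial. Take $u$ from lemma 6.1, and write $u_y=\beta\omega$ with $|\omega|=1$ and $0\le\beta\le1$. Let $P$ be the projection onto $\omega^\perp$, and set

$$\xi_i=g_i^T\omega,\qquad\alpha_i=\bar v_i^Tu-\tau,\qquad h_i=(\alpha_i+\beta\xi_i)_-=(\tau-v_i^Tu)_+ .$$

The vector $\xi$ is independent of the $Pg_i$. With $\Psi=\sum_i\Lambda(\alpha_i)$, lemma 6.1 gives $p\Psi=O(d)$, and fact 5.1(b) gives $\mathbf E|h|^2\le\Psi$.

For $\theta=\pm1$ let $K^\theta=\{w\in K:\theta\,\omega^Ty\ge0\}$. Let $A^\theta(s,s')$ be the event that some $w\in K^\theta$ satisfies

$$v_i^Tw>h_i\big(s\,|\omega^Ty|+s'\,|Py|\big)\quad\text{for all }i .$$

Then $F=A^+(0,0)\cup A^-(0,0)$.

First condition on the $Pg_i$. The event $A^\theta(0,0)$ becomes $\{\xi\in E\}$ for an open set $E$ with $E+\theta\,\mathbb R^m_{\ge0}\subseteq E$. The event $A^\theta(t,0)$ becomes $\{\xi-\theta th\in E\}$. Lemma 5.2, averaged over the conditioning, gives

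$$\Pr[A^\theta(0,0)\setminus A^\theta(t,0)]\le2t\sqrt{p\Psi}.$$

Next condition on $\xi$ instead, which fixes $h$. Apply lemma 6.2 with $W=\omega^\perp$, the cone $K^\theta$, and the rows $v_i-\theta th_i(\omega,0)$. Its events $E_0$ and $E_t$ are $A^\theta(t,0)$ and $A^\theta(t,t)$. By Cauchy–Schwarz,

$$\Pr[A^\theta(t,0)\setminus A^\theta(t,t)]\le4d^{1/4}t\;\mathbf E\Big[|h|\sqrt{\Pr[F\mid\xi]}\Big]\le4d^{1/4}t\sqrt{p\Psi}.$$

Over both signs, these exceptional events have total probability at most

$$12d^{1/4}t\sqrt{p\Psi}=O(d^{3/4}\sqrt\ell\,\epsilon).$$

If $F$ holds and none of them occurs, some $w\in K$ has $v_i^Tw>th_i|y|$ for all $i$. Scale it so that $|y|=1$. Then $w+tu\in K$, its first $d$ coordinates form a vector of length at most $2$, and

$$v_i^T(w+tu)>t\,(h_i+v_i^Tu)\ge t\tau=2\epsilon\quad\text{for all }i .$$

So $F_\epsilon$ holds. ∎

*Proof.* (of Theorem 1.1) Apply theorem 6.1 with $K=\{w:v_0^Tw\ge0\}$. Take $\epsilon\le1$ to be a small constant times $\sigma\delta/(d^{3/4}\sqrt\ell)$, so that $\Pr[F_0\setminus F_\epsilon]\le\delta/2$. By Gaussian concentration and a union bound, with probability at least $1-\delta/2$,

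$$R\le1+\sigma\sqrt d+\sigma\sqrt{2\log(2m/\delta)},$$

and then $(2+R)^2=O(\kappa)$.

Outside these two exceptional events, suppose that (ii) fails. By section 4, $F_0$ holds almost surely, and hence so does $F_\epsilon$. Lemma 4.1 gives $\nu=\Omega(\epsilon/\kappa)$, so every run stops within $O(\kappa^2/\epsilon^2)$ iterations. Since $\tilde L$ is not unbounded, the output yields the required point. ∎

## 7 Proof of the Lower Bound

The hard instances reproduce the two factors in theorem 6.1. Averaging the noise of $k$ rows narrows the distribution of the margin by a factor $\sqrt k$. A suitable cone, built in appendix D, narrows it further.

**Lemma 7.1. (A Hard Cone)** *For $\eta>0$, $n\ge n_0(\eta)$ and $\delta\le10^{-5}$, there are a vector $\gamma_0\in\mathbb R^n$ and a pointed, full-dimensional polyhedral cone $K\subseteq\mathbb R^n$ with at most $2n$ facets such that, for a standard Gaussian vector $g$,*
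$$\Pr\Big[0<\max_{z\in K,\,|z|=1}(\gamma_0+g)^Tz\le\delta\,n^{-1/4+\eta}\Big]\ge2\delta .$$

**The instance.** Let $k$ be a positive multiple of $4$ with $n=d+2-k\ge1$. Reorder the coordinates as $w=(s,z)\in\mathbb R^{k-1}\times\mathbb R^n$, with $s_1=y_0$.

Choose $p_1,\dots,p_k$ that span $\mathbb R^{k-1}$, sum to zero, and fall into four equal *classes* with first two coordinates $(\pm1,\pm\frac12)$. We require the remaining coordinates of each $p_j$ to form a vector of length at most $1/200$. To obtain them, complete the two prescribed columns by short vectors to a basis of $\{x\in\mathbb R^k:\sum_j x_j=0\}$. Let $b_j$ be the first coordinate of $p_j$.

Let $K\subseteq\mathbb R^n$ be a pointed, full-dimensional polyhedral cone with unit inner facet normals $f_l$. Their sum $f$ has positive inner product with every nonzero point of $K$. Fix $\gamma\in\mathbb R^n$. The rows before perturbation are:

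- $N$ copies of each *balancing row* $(p_j,\ \sigma\gamma-\sqrt\sigma\,b_jf)$;
- the *cone rows* $(e_1,\ f_l/200)$, repeated as needed to make $m$ rows in all.

The objective row $v_0$ is a further, unperturbed, copy of a cone row. For small $\sigma$, these rows come from a program of the form in section 2.

We use two settings: either $N=1$, or $n=1$ and $K=\mathbb R_{\ge0}$. The *principal* copy of balancing row $j$ is its only copy in the first setting. In the second it is the copy with the least noise in the $z$ coordinate. Let $\sigma g_j$ be the $z$-part of the noise in the principal copy, and put $\lambda=\gamma+\frac1k\sum_jg_j$.

**Lemma 7.2. (A Long Run)** *Fix the standard Gaussian vectors that define the noise, and suppose that $0<\max_{z\in K,|z|=1}\lambda^Tz\le\epsilon$. For all sufficiently small $\sigma$, the feasible region of $\tilde L$ is bounded, the target is attainable, and some run takes at least $1/(80\sigma\epsilon)^2$ iterations.*

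*Proof.* Substitute $s=\sigma t+\sqrt\sigma(f^Tz)e_1$, and divide the balancing inequalities by $\sigma$. The coordinate $s_1$ carries no noise. So as $\sigma\to0$, the coefficients of the system in $(t,z)$ converge to those of

$$p_j^Tt+(\gamma+g_j)^Tz>0,\qquad f_l^Tz/200>0,\tag{7.1}$$

together with inequalities from the other copies, which (7.1) implies.

System (7.1) is solvable. Take $z$ in the interior of $K$ with $\lambda^Tz>0$, and choose $t$ to make all $k$ balancing expressions equal to their average $\lambda^Tz$. Hence the actual strict system is solvable for small $\sigma$.

Now take a nonzero solution of (7.1) with weak inequalities. It has $z\ne0$, since the $p_j$ span and sum to zero. So $f^Tz>0$ and $\lambda^Tz<2\epsilon|z|$. Let $\bar q$ be the average of the perturbed principal rows. In the actual system,

$$y_0/\sqrt\sigma=f^Tz+\sqrt\sigma\,t_1,\qquad\bar q^Tw/\sigma=\lambda^Tz+o(1)\,|t| .$$

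By compactness of the unit sphere in $(t,z)$, for small $\sigma$ every $w\ne0$ with $v_i^Tw\ge0$ for all $i\ge1$ satisfies

$$y_0>0\qquad\text{and}\qquad\bar q^Tw\le2\sigma\epsilon|w|.\tag{7.2}$$

The first inequality shows that the target is attainable and that the feasible region has no recession direction.

Let $q_J$ be the average of the perturbed principal rows in class $J$. We construct a run in which $\max_J|q_J^Tw|\ge1/10$ after every iteration. For small $\sigma$, each row is within $1/100$ of $e_1$ or of one of the vectors $(\pm1,\pm\frac12,0,\dots,0)$. Suppose row $i$ has the same first coordinate as class $J$. Then, up to an error below $0.03$, the product $q_J^T\hat v_i$ equals

- $\sqrt5/2$, if $i$ is in class $J$;
- $3/(2\sqrt5)$, if $i$ is in the other class with that first coordinate;
- $1$, if $i$ is a cone row or the objective row.

Let $i$ be a violated row. If updating with it gives the desired inequality, do so. Otherwise, both classes $J,J'$ that share its first coordinate have $q_J^Tw<0$ and $q_{J'}^Tw<0$. They therefore contain violated rows $j$ and $j'$. Since $q_J^T(\hat v_j-\hat v_{j'})>1/5$, one of these two updates gives $|q_J^Tw|\ge1/10$.

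When the run stops, all four $q_J^Tw$ are positive, so $\bar q^Tw\ge1/40$. By (7.2), $|w|\ge1/(80\sigma\epsilon)$. By theorem 3.1, the number of iterations is at least $|w|^2$. ∎

*Proof.* (of Theorem 1.2) The hypothesis of lemma 7.2 does not involve $\sigma$. If it has probability at least $2\delta$, then by Fatou's lemma the conclusion has probability at least $\delta$ for all small $\sigma$.

For (a), take $N=1$ and $d/2\le k<d/2+4$. Take $K$ and $\gamma_0$ from lemma 7.1 with $\eta/4$ in place of $\eta$, and let $\gamma=\gamma_0/\sqrt k$. For large $d$ this needs at most $k+2n\le2d$ rows. As $\sqrt k\,\lambda$ is distributed as $\gamma_0+g$, we may take $\epsilon=\delta n^{-1/4+\eta/4}/\sqrt k$. The run has length at least $kn^{1/2-\eta/2}/(80\sigma\delta)^2$, which exceeds $T$ for large $d$.

For (b), take $k=d+1$, $n=1$ and $N=\lfloor(m-1)/k\rfloor$. The minimum of $N$ independent standard normal variables has variance $O(1/\log2N)$; see [13]. So $\lambda$ has variance $O(1/(d\ell))$. With probability at least $3/4$, it lies in a fixed interval of length $O(1/\sqrt{d\ell})$. Cut this interval into $\lfloor1/(3\delta)\rfloor$ equal pieces. One piece has probability at least $2\delta$, and we choose $\gamma$ to move it to $(0,\epsilon]$, where $\epsilon=O(\delta/\sqrt{d\ell})$. ∎

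## 8 Discussion

Because theorem 6.1 allows any cone, a small change to the algorithm removes the word "unbounded" from theorem 1.1. Let $K=\{w:y_0\ge0,\ v_0^Tw\ge0\}$, update only with the perturbed rows, and project onto $K$ after each update. Projection does not increase $|w|$ and does not decrease $w^Tw^*$ for $w^*\in K$, so the same iteration bound holds. Adding a small interior vector of $K$ to the output makes $y_0>0$.

Our wiggle room estimate also transfers to other methods. For example, the smooth perceptron of Soheili and Peña [14] needs $O(\sqrt{\log m}/\nu)$ iterations, which becomes $O(\kappa d^{3/4}\sqrt{\ell\log m}/(\sigma\delta))$.

Two questions remain. When $\log m$ is as large as a power of $d$, our bounds do not decide between $d^{3/2}\ell$ and $d^{3/2}+d\ell$. It would also be interesting to prove theorem 1.2 for a standard rule, such as choosing the most violated constraint.

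## A Proof of the Thin Shell Bound

Here and in appendix B we use the standard inequalities

$$\frac1{x+1}\le\frac{\Phi(-x)}{\varphi(x)}=\int_0^\infty e^{-sx-s^2/2}\,ds\le\frac1x\qquad(x>0).\tag{A.1}$$

*Proof.* (of Lemma 5.1) We may assume $C\ne\emptyset$. Let $D(z)=\operatorname{dist}(z,C)$ and $S=\{0<D\le t\}$. Off $C$, the gradient $\nabla D$ is a unit vector, and we put $H=z^T\nabla D$.

The Lipschitz function $\min(D,t)$ vanishes on $C$ and has gradient $1_S\nabla D$ almost everywhere. Gaussian integration by parts and Cauchy–Schwarz give

$$\mathbf E[1_SH]=\mathbf E\big[(|z|^2-n)\min(D,t)\big]\le t\sqrt{2nq}.$$

Since $D$ is convex, for $s\ge0$ the map $z\mapsto z+s\nabla D(z)$ does not decrease distances on $S$, and hence does not decrease volumes. It raises $D$ by $s$ and multiplies the Gaussian density by $e^{-sH-s^2/2}$. The images of $S$ for $s=0,t,2t,\dots$ are disjoint and miss $C$, so

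$$\mathbf E\Big[1_S\sum_{j\ge0}e^{-jtH-j^2t^2/2}\Big]\le q.$$

Let $b=n^{1/4}$. If $H\le b$, the sum is at least $1/(t(b+1))$ by (A.1). Thus $\Pr[S,\ H\le b]\le(b+1)tq$. If $H<0$, every term with $jt\le2|H|$ is at least $1$, so the sum is at least $2|H|/t$. Thus $\mathbf E[1_SH_-]\le tq/2$. Markov's inequality for $1_SH_+$ now yields

$$\Pr[S]\le(b+1)tq+\frac{t\sqrt{2nq}+tq/2}{b}\le4n^{1/4}t\sqrt q .\qquad∎$$

## B Properties of the Penalty

*Proof.* (of Fact 5.1) The definition shows that $\Lambda$ is positive, decreasing and at most $x^2+2$. Direct computation gives

$$\Lambda(x)=(2+x^2)\Phi(-x)-x\varphi(x),\qquad\Lambda''(x)=2\Phi(-x)+x\varphi(x)\in(0,3).$$

So $\Lambda$ is convex and $\Lambda(x-r)+\Lambda(x+r)\le2\Lambda(x)+3r^2$. This proves (a).

In (b), both terms are nondecreasing in $\beta\ge0$. The first is even and convex in $\beta$. The second has derivative $\beta\Lambda''(x/\beta)>0$.

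For (c), first let $x\le1$. Then $\Phi(x)\Lambda(x-\tau)\le\Phi(x)((|x|+1)^2+2)$ is bounded, while $\Phi(-x)\ge\Phi(-1)$. Now let $x>1$, so that (A.1) gives $\Lambda(x-\tau)\le2\Phi(\tau-x)$. If $x>1+\sqrt{2\ell}$, this is at most $2e^{-\ell}$. Otherwise, (A.1) bounds the logarithmic derivative of the tail and gives

$$\Phi(\tau-x)\le e^{\tau(x+1)}\Phi(-x)\le e^4\,\Phi(-x).\qquad∎$$

A similar comparison of Gaussian tails at distance about $1/\sqrt{\log m}$ is used to control slacks in [8].

## C Proof of the Small Push Bound

*Proof.* (of Lemma 5.2) The flow of the vector field $-\theta h$ is

$$\Theta_s(\xi)=\xi-\theta\,t(s)\,h(\xi),\qquad t(s)=\int_0^se^{\theta\beta r}\,dr ,$$

because $h(\Theta_s\xi)=e^{\theta\beta s}h(\xi)$. The maps $\Theta_s$ form a group of piecewise affine bijections, with pieces independent of $s$.

Let $E_s=\Theta_{-s}(E)$ and $\psi(s)=\Pr[\xi\in E_s]$. The hypothesis on $E$ gives $E_s\subseteq E$ for $s\ge0$. Changing variables, with $\varphi_m$ the Gaussian density on $\mathbb R^m$,

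$$\psi(s+r)=\int_{E_s}\varphi_m(\Theta_{-r}\xi)\,\det D\Theta_{-r}(\xi)\,d\xi .$$

Differentiating at $r=0$, by dominated convergence,

$$\psi'(s)=\theta\;\mathbf E\Big[1_{E_s}\sum_i(h_i'-\xi_ih_i)\Big],$$

where $h_i'=\partial h_i/\partial\xi_i$. The summands are independent. By integration by parts, each has mean zero and variance $\mathbf E[h_i^2+h_i'^2]$, which is at most $\Lambda(\alpha_i)$ by fact 5.1(b). Hence $|\psi'(s)|\le\sqrt{\Psi\,\psi(0)}$ for $s\ge0$.

Finally, $t(s)\ge1-e^{-s}\ge s/2$ on $[0,1]$, so $t(s)=t$ for some $s\le2t$. The probability to be bounded equals $\psi(0)-\psi(s)$. ∎

## D Construction of the Hard Cone

We build a random linear optimization problem whose value fluctuates by $O(1)$, while all its nearly optimal solutions are long. The construction is in the spirit of Nazarov's random polytopes [9], and is iterated along a tree to keep the number of facets small. It uses the classical max-stability of the Gumbel law and a winner-gap argument as in [15].

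*Proof.* (of Lemma 7.1) Fix an integer $r\ge8$. Take a tree of depth $D$ in which each internal node has $r$ groups of $4r$ children. A *choice* at a node is a set $S$ containing one child from each group. A *strategy* selects the root, makes a choice at each selected internal node, and selects the chosen children. It thus selects $r^j$ nodes at depth $j$.

Give each leaf $l$ a standard normal $g_l$. Give each choice $S$ at each node $a$ a Gumbel variable $\Gamma_{a,S}$, meaning that $e^{-\Gamma_{a,S}}$ is standard exponential. All these variables are independent. A strategy earns $4^{-j}\Gamma_{a,S}$ for each choice it makes at depth $j$, and $4^{-D}g_l$ for each selected leaf. The optimal value $Y$ is the value at the root of the recursion

$$Y_l=g_l,\qquad Y_a=\max_S\Big(\Gamma_{a,S}+\frac14\sum_{b\in S}Y_b\Big).\tag{D.1}$$

**The value is concentrated.** Put $W_a=e^{Y_a/4}$. A minimum of independent exponential variables is exponential, so

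$$e^{Y_a}=Z_a/E_a,\qquad Z_a=\sum_S\prod_{b\in S}W_b=\prod_{\text{groups}}\ \sum_{b\in\text{group}}W_b,$$

where $E_a$ is standard exponential and independent of $Z_a$.

Let $\chi(X)=\mathbf EX^2/(\mathbf EX)^2$. We show by induction that $\chi(W_a)\le2$. At a leaf it equals $e^{1/16}$. At an internal node, $\chi(Z_a)\le(1+\frac1{4r})^r\le e^{1/4}$. For $Z=Z_a/\mathbf EZ_a$, we have $\mathbf EZ^{1/2}\le1$, and Hölder's inequality gives $\mathbf EZ^{1/4}\ge(\mathbf EZ^2)^{-3/4}$. So $\chi(Z_a^{1/4})\le e^{3/8}$. Euler's integral gives $\chi(E_a^{-1/4})<1.2$. Hence $\chi(W_a)<1.2\,e^{3/8}<2$.

At the root, Chebyshev's inequality puts $Z$ in $[0.1,1.9]$ with probability at least $0.64$. Also $E_a\in[0.02,4]$ with probability at least $0.96$. So $Y$ lies in a fixed interval of length $9$ with probability at least $0.6$.

**Good strategies share many leaves.** Let $\operatorname{gap}_a$ be the difference between the two largest terms in (D.1). Call an internal node at depth $j$ *fragile* if the optimal strategy selects it and its gap is at most $t_j=2^{-j}/80$.

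Condition on everything except one variable $\Gamma_{a,S}$. Up to a null event, the optimal strategy chooses $S$ at $a$ exactly when $\Gamma_{a,S}$ exceeds some threshold $x$, and then $\operatorname{gap}_a\ge\Gamma_{a,S}-x$. The Gumbel law has hazard rate at most $1$, so

$$\Pr[x<\Gamma_{a,S}\le x+t_j]\le t_j\Pr[\Gamma_{a,S}>x].$$

Summing over $S$ gives $\Pr[a\text{ fragile}]\le t_j\Pr[a\text{ selected}]$. So the expected fraction of optimal leaves lying below a fragile node is at most $\sum_jt_j\le1/40$. With probability at least $0.9$, this fraction is at most $1/4$. Assume that it is.

The *regret* of a strategy is $Y$ minus its value. Telescoping (D.1) shows that the regret is at least $\sum4^{-\operatorname{depth}(a)}\operatorname{gap}_a$, summed over its selected nodes $a$ at which it does not make the best choice. Every optimal leaf that it misses lies below such a node that is also selected by the optimal strategy. If that node has depth $j$ and is not fragile, it accounts for a fraction

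$$r^{-j}\le8^{-j}\le80\cdot4^{-j}\operatorname{gap}_a$$

of the optimal leaves. So the fraction missed is at most $1/4$ plus $80$ times the regret.

Now take a mixture of strategies with expected regret at most $1/320$, and let $x_l$ be the probability that it selects leaf $l$. The $x_l$ average at least $1/2$ over the $r^D$ optimal leaves, so

$$\Big(\sum_l(4^{-D}x_l)^2\Big)^{1/2}\ge\rho:=\frac12\Big(\frac{\sqrt r}4\Big)^D.\tag{D.2}$$

The concentration of $Y$ and property (D.2) hold together with probability at least $0.5$. Fix values of the $\Gamma_{a,S}$ for which this remains true over the $g_l$ alone.

**The polytope.** Describe a mixture by the probabilities $\pi_{a,S}$ that it selects $a$ and chooses $S$ there. These form the polytope $Q_0$ given by

$$\pi\ge0,\qquad\sum_S\pi_{\text{root},S}=1,\qquad\sum_S\pi_{a,S}=\sum_{S'\ni a}\pi_{\operatorname{parent}(a),S'} ,$$

with the last equation imposed at each internal node other than the root. Every point of $Q_0$ comes from a mixture, namely the one that chooses $S$ at $a$ with probability proportional to $\pi_{a,S}$. The $x_l$ and the value are linear in $\pi$.

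Let $M=(4r)^r$, and let $I$ be the number of internal nodes. There are $IM$ variables, $I$ equations and a strictly positive solution. So $Q_0$ has dimension between $IM/2$ and $IM$, and at most $IM$ facets. Take $D$ maximal with $IM\le n-1$. Then $n\le M(4r^2)^{D+1}$. Since $\log(\sqrt r/4)/\log(4r^2)\to1/4$ as $r\to\infty$, we can fix $r=r(\eta)$ so that $\rho\ge100\,n^{1/4-\eta}$ for all large $n$.

Multiply $Q_0$ by a cube, whose coordinates do not affect the value, to get a polytope $Q$ of dimension $n-1$ with at most $2n$ facets. The linear functional $\mu(\pi)=\sum_S\pi_{\text{root},S}$ equals $1$ on $Q$. So $Q$ generates a pointed cone $K$, with at most $2n$ facets, whose span $U$ has dimension $n$.

**The Euclidean structure.** Add a term $\zeta g'^T\pi$ to the value, where $g'$ is an independent standard Gaussian vector on all coordinates, including those of the cube. Take $\zeta>0$ so small that, with probability at least $0.9$, this term is at most $1/1280$ in absolute value throughout $Q$. Give $U$ the norm

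$$\|\pi\|^2=\sum_l(4^{-D}x_l)^2+\zeta^2|\pi|^2 .$$

This is the variance of the value at $\pi$. In orthonormal coordinates $z$ on $U$, the value is therefore $(\gamma_1+g)^Tz$, with $\gamma_1$ fixed and $g$ standard Gaussian.

With probability at least $0.4$, two things now hold. The maximum over $Q$ lies in a fixed half-open interval of length $10$, and every point of $Q$ with value within $1/640$ of the maximum has norm at least $\rho$. Cover that interval by at most $1/(5\delta)$ intervals of the form $(x,x+100\delta]$. For one of them, with probability at least $2\delta$, the maximum lies in it and the norm bound holds.

Set $\gamma_0=\gamma_1-x\mu$. On this event, the maximum of $(\gamma_0+g)^Tz$ over $Q$ lies in $(0,100\delta]$. Since $100\delta\le1/640$, every $z\in Q$ of positive value has $|z|\ge\rho$. Hence

$$0<\max_{z\in K,\,|z|=1}(\gamma_0+g)^Tz\le\frac{100\delta}\rho\le\delta\,n^{-1/4+\eta}.\qquad∎$$
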